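# Doubly Efficient Estimation for Moment Restriction Models with Data Combination: Under Total Squared Error the Critical Dimension Is Four

Claude

*Autonomous unpublished manuscript*

**Abstract.** In two-sample data combination, a propensity score model and an outcome regression model can each lower the efficiency bound. The usual doubly robust estimators then attain neither of the lowered bounds. We ask whether one estimator can attain the bound of whichever model is correct. We consider a logistic propensity score model, a parametric conditional density model, and a $k$-dimensional parameter, under smoothness and boundedness conditions. Accuracy is measured by total squared error, locally uniformly in the distribution. At a distribution satisfying both models, such double efficiency is impossible for $k\le3$, unless neither model lowers the bound. For every $k\ge4$ it is possible for an open set of covariance structures. For isotropic efficiency gains, the supremum of the permissible ratios between the two gains is $(e/2)^{k/2+o(k)}$. When the gains are nonsingular, a single randomized estimator is doubly efficient wherever any estimator can be. We also show that one lowered bound can be attained, with locally uniform root-$n$ consistency under the other model, exactly when the gain from that other model has rank at least three.

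**Key words and phrases.** Data combination; Double robustness; Local asymptotic minimax risk; Moment restriction models; Semiparametric efficiency; Stein estimation.

## 1 Introduction

Many studies observe covariates $U$ in a sample from the population of interest, but observe a further variable $X$ only in a sample from another population. A parameter defined by moment restrictions on $(X,U)$ can then be estimated through a propensity score (PS) model for sample membership, or through an outcome regression (OR) model for $X$ given $U$. A doubly robust estimator needs only one of these models to hold.

This protection appears to have a price. When both models hold there are three efficiency bounds: $V_{\rm NP}$ if neither model is imposed, $V_{\rm SP}$ under the PS model, and $V_{\rm OR}$ under the OR model. The gains
$$A=V_{\rm NP}-V_{\rm SP},\qquad B=V_{\rm NP}-V_{\rm OR}$$
are nonnegative definite and generally nonzero (Hahn 1998; Tan 2007; Chen et al. 2008). Estimators that are regular in the union of the models cannot improve on $V_{\rm NP}$ (Robins & Rotnitzky 2001). Accordingly, Shu & Tan (2018) obtain one augmented inverse probability weighted (AIPW) estimator that attains $V_{\rm SP}$ without double robustness, and another that is doubly robust with variance $V_{\rm NP}$. Their calibrated estimators improve on the latter type when only the PS model holds. They leave open how to formulate and achieve a corresponding optimality property under the OR model.

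Several works address parts of this problem. Lyu & Liu (2023) reduce the variance when only the OR model holds, with an estimator equivalent to AIPW when both hold. Ghosh et al. (2021) combine imputation and AIPW estimators. Lewbel et al. (2023) average two estimators with weights based on overidentification statistics. Liu et al. (2026) prove inadmissibility of certain doubly robust estimators in structure-agnostic models, through bias reduction.

For nested models, Bickel (1984) and Armstrong et al. (2024) study the tradeoff between robustness and efficiency. Hansen (2016) and Cheng et al. (2019) use Stein shrinkage to dominate the estimator for the larger model. George (1986) and Leung & Barron (2006) adapt to several subspaces, with a remainder in the comparison with the best one. To our knowledge, it was not known whether the bounds of two nonnested models can be attained together, uniformly and with no remainder.

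We call this property *double efficiency*. Under total squared error and the regularity conditions of Section 2, we obtain three main results.

First, we settle the problem for one model at a time. If $B\ne0$, a locally uniformly root-$n$ doubly robust estimator can attain the OR bound if and only if $\operatorname{rank}A\ge3$. This answers the question of Shu & Tan in terms of risk, with the full OR bound as the benchmark. The positive answer depends on the propensity score being non-ancillary, which is the feature that complicates their analysis.

Second, we show that the critical dimension for double efficiency is four, one more than for the Stein effect. Double efficiency is impossible for $k\le3$ unless $A=B=0$, and it is possible on an open set of pairs $(A,B)$ for every $k\ge4$. We also find the exact exponential rate at which the permissible imbalance between $A$ and $B$ grows with $k$.

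Third, we construct one randomized estimator that is efficient whenever exactly one model holds. If both hold and $A,B$ are nonsingular, it is doubly efficient whenever any estimator is. Under an explicit condition on $A$ and $B$, a weighted average of two existing estimators is already doubly efficient.

## 2 Moment restriction models with two samples

Let $T=1$ indicate the primary sample and $T=0$ the auxiliary sample, and write $\pi(U)=P(T=1\mid U)$. Both $X$ and $U$ are Euclidean. We use setting (I) of Shu & Tan (2018):

- (A1) The data are $n$ independent copies of $(T,U,(1-T)X)$.
- (A2) $X\perp T\mid U$.
- (A3) $0<\pi(U)<1$ almost surely.

The parameter $\theta(P)\in\mathbb R^k$ solves the $k$ equations $E\{\Phi(X,U;\theta)\mid T=1\}=0$.

### 2.1 Working models and basic estimators

The PS model is $\pi(u;\gamma)=\operatorname{expit}\{\gamma^{\rm T}f(u)\}$. The OR model is a conditional density $p(x\mid u;\alpha)$, which induces $\psi_\theta(u;\alpha)=\int\Phi(x,u;\theta)p(x\mid u;\alpha)\,dx$. The scores are
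$$S_\gamma=\{T-\pi(U;\gamma)\}f(U),\qquad S_\alpha=(1-T)\,\partial_\alpha\log p(X\mid U;\alpha).$$

Write $\tilde E$ for the sample average. Let $\hat\gamma$ and $\hat\alpha$ solve $\tilde ES_\gamma=0$ and $\tilde ES_\alpha=0$, with fitted values $\hat\pi$ and $\hat\psi_\theta$. Put $\hat R_\theta=(1-T)\hat\pi(\Phi-\hat\psi_\theta)/(1-\hat\pi)$. The estimators $\hat\theta_{\rm OR}$, $\hat\theta_{\rm SP}$ and $\hat\theta_{\rm NP}$ solve, respectively,
$$\tilde E(T\hat\psi_\theta)=0,\qquad \tilde E(\hat R_\theta+\hat\pi\hat\psi_\theta)=0,\qquad \tilde E(\hat R_\theta+T\hat\psi_\theta)=0.$$
If an equation has no root, the norm of its left side is minimized. We impose two regularity conditions.

- (C1) The parameters $\gamma,\alpha,\theta$ range over compact convex sets. The functions $f$ and $\Phi$, the first two $\theta$-derivatives of $\Phi$, and the first three $\alpha$-derivatives of $\log p$ are bounded.
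- (C2) The population version of each of the five estimating equations, solved in order, has a unique root. The root is interior and its Jacobian is nonsingular.

Condition (C1) is assumed throughout. Let $\mathcal P$ contain all distributions satisfying (A2), (A3) and (C2). Let $\mathcal M_{\rm PS}$ and $\mathcal M_{\rm OR}$ be its subsets on which the respective models hold, and let $\mathcal M_\cap$ be their intersection.

Fix $P\in\mathcal M_\cap$ and evaluate all functions at the true parameters. Put $R=(1-T)\pi(\Phi-\psi)/(1-\pi)$ and $L=-\{\partial_\theta E(T\psi_\theta)\}^{-1}$. With Proj denoting linear projection, define
$$\begin{aligned}
\varphi_A&=L[(T-\pi)\psi-\operatorname{Proj}\{(T-\pi)\psi\mid S_\gamma\}],\\
\varphi_B&=L[R-\operatorname{Proj}(R\mid S_\alpha)],\\
\varphi_0&=L[\pi\psi+\operatorname{Proj}\{(T-\pi)\psi\mid S_\gamma\}+\operatorname{Proj}(R\mid S_\alpha)].
\end{aligned}$$
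These vectors are mutually uncorrelated. Denote their variances by $A$, $B$ and $V_0$.

By Proposition 1 of Shu & Tan (2018), $\hat\theta_{\rm NP}$ and $\hat\theta_{\rm SP}$ have the efficient influence functions $\varphi_0+\varphi_A+\varphi_B$ and $\varphi_0+\varphi_B$. Since $E(RS_\alpha^{\rm T})=E(\pi\,\partial_\alpha\psi)$, the influence function of $\hat\theta_{\rm OR}$ is $\varphi_0+\varphi_A$, which lies in the tangent space of the OR model. Hence
$$V_{\rm NP}=V_0+A+B,\qquad V_{\rm SP}=V_0+B,\qquad V_{\rm OR}=V_0+A.$$

### 2.2 Double efficiency

Comparisons at a fixed distribution reward pretest estimators that behave badly nearby. We therefore use all sequences $P_n\to P$ in total variation. These allow either model to fail at any vanishing rate.

An estimator $\hat\theta$, possibly randomized, is *doubly robust at $P$* if $\sqrt n\{\hat\theta-\theta(P_n)\}=O_{P_n}(1)$ for every such sequence in $\mathcal M_{\rm PS}\cup\mathcal M_{\rm OR}$. It is *OR-efficient at $P$* if, for every such sequence in $\mathcal M_{\rm OR}$ and every $c<\infty$,
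$$\limsup_n E_{P_n}\min\{n|\hat\theta-\theta(P_n)|^2,\,c\}\le\operatorname{tr}V_{\rm OR}(P).$$
*PS-efficiency* is defined in the same way, with $\mathcal M_{\rm PS}$ and its bound $V_{\rm SP}(P)$. By the local asymptotic minimax theorem, neither right side can be lowered, even if the model is known to hold. An estimator with both properties is *doubly efficient at $P$*, and is then also doubly robust at $P$.

Our estimators use the two discrepancies
$$\xi_n=\sqrt n(\hat\theta_{\rm NP}-\hat\theta_{\rm SP}),\qquad \zeta_n=\sqrt n(\hat\theta_{\rm NP}-\hat\theta_{\rm OR}),$$
and their sandwich variance estimates $\hat A$ and $\hat B$. For a rule $\delta$, define
$$\hat\theta_\delta=\hat\theta_\circ+n^{-1/2}\delta(\xi_n,\zeta_n),\qquad \hat\theta_\circ=\hat\theta_{\rm OR}+\hat\theta_{\rm SP}-\hat\theta_{\rm NP}.\tag{1}$$
The rules $\delta(x,y)=x$, $y$ and $x+y$ give $\hat\theta_{\rm OR}$, $\hat\theta_{\rm SP}$ and $\hat\theta_{\rm NP}$. The following preliminary result confines the difficulty to $\mathcal M_\cap$.

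**Proposition 1.** *Any estimator can be modified to be doubly robust, and efficient under the correct model, at every $P\in\mathcal P$ where exactly one model holds. At each $P\in\mathcal M_\cap$, the modification preserves each of double robustness, OR-efficiency and PS-efficiency.*

### 2.3 Efficiency under one model

Suppose that the third largest eigenvalue $\lambda$ of $A$ is positive. Obtain $H$ from $A$ by replacing each eigenvalue $a$ with $1/\max(a,\lambda)$. Put $v(x)=\lambda^{-1}+|Hx|^2$ and $\tau(x)=\frac12\operatorname{tr}(A+B)\sqrt{v(x)}$, and define
$$\delta(x,y)=x-\frac{Hx}{v(x)}+\Big\{1-\frac{\tau(x)}{|y|}\Big\}_+y.\tag{2}$$

**Proposition 2.** *Let $P\in\mathcal M_\cap$ and $B\ne0$. An estimator that is doubly robust and OR-efficient at $P$ exists if and only if $\operatorname{rank}A\ge3$. In that case, (1)–(2) with $(\hat A,\hat B)$ in place of $(A,B)$ is such an estimator. The same holds with the two models, and hence $(A,\xi_n)$ and $(B,\zeta_n)$, interchanged.*

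**Source of the gain.** The second term of (2) is a shrinkage term of the type in Berger (1976). Under the OR model it saves risk of order $1/(1+|x|^2)$. The third term protects against failure of the OR model. Its threshold grows with the evidence against the PS model, so that its cost stays below the saving.

**Augmented propensity scores.** If the components of $\psi$ lie in the span of $f$, as in the augmented PS model of Shu & Tan (2018), then $A=0$. When $B\ne0$, robustness to that larger model rules out OR-efficiency in every dimension.

**Choice of loss.** The necessity proof also applies to a scalar $c^{\rm T}\theta$, with gains $c^{\rm T}Ac$ and $c^{\rm T}Bc$. The total error therefore cannot be replaced by the matrix ordering.

### 2.4 Efficiency under both models

Consider independent vectors $\xi\sim N(\mu,A)$ and $\zeta\sim N(\nu,B)$. The means lie in the ranges of $A$ and $B$, and at least one of them is zero. Call $(A,B)$ *attainable* if some rule $\delta(\xi,\zeta)$ satisfies
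$$E_{\mu,0}|\delta-\mu|^2\le\operatorname{tr}A\ \text{ for all }\mu,\qquad E_{0,\nu}|\delta-\nu|^2\le\operatorname{tr}B\ \text{ for all }\nu.\tag{3}$$

**Proposition 3.**

*(i) If some estimator is doubly efficient at $P\in\mathcal M_\cap$, then $(A,B)$ is attainable.*

*(ii) There is a randomized estimator, not depending on $P$, that is doubly efficient at every $P\in\mathcal M_\cap$ for which $A$ and $B$ are nonsingular and $(A,B)$ is attainable. It is also efficient under the correct model at every $P\in\mathcal P$ where exactly one model holds.*

The next result is the main one. Let $\|\cdot\|$ be the operator norm. For $r\ge4$, let $\rho_r$ be the supremum of those $\rho$ for which $(I_r,\rho I_r)$ is attainable.

**Proposition 4.**

*(i) If $A$ and $B$ both have rank at most three and $A+B\ne0$, then $(A,B)$ is not attainable.*

*(ii) For $k=4$, every pair in a neighborhood of $(I_4,I_4)$ is attainable.*

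*(iii) We have $1<\rho_4\le\rho_5\le\cdots$. Nonzero matrices $A,B$ form an attainable pair if, for some integer $r\ge4$,*
$$\operatorname{tr}A\ge r\|A\|,\qquad \operatorname{tr}B\ge r\|B\|,\qquad \rho_r^{-1}<\operatorname{tr}B/\operatorname{tr}A<\rho_r.$$
*Conversely, an attainable pair of nonzero $k\times k$ matrices satisfies $\rho_k^{-1}\le\operatorname{tr}B/\operatorname{tr}A\le\rho_k$.*

*(iv) As $r\to\infty$, $\rho_r^{1/r}\to\sqrt{e/2}$.*

**Critical dimension.** Propositions 3 and 4 show that nontrivial double efficiency begins exactly at $k=4$. If $k=3$ and $A,B$ are nonsingular, a doubly robust estimator can attain either bound, but not both.

The proof also gives a statement about normal means alone. Suppose that an $N(m,I_{2k})$ vector has its mean in one of two given orthogonal $k$-dimensional subspaces. An estimator of $m$ with risk at most $k$ on both subspaces exists if and only if $k\ge4$.

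In slightly higher dimensions, neither tuning nor variance estimation is needed.

**Proposition 5.** *Let $P\in\mathcal M_\cap$ satisfy*
$$2\operatorname{tr}A-\operatorname{tr}B\ge4\|A\|+2\|B\|,\qquad 2\operatorname{tr}B-\operatorname{tr}A\ge4\|B\|+2\|A\|.$$
*Then the following estimator, taken as $\hat\theta_{\rm NP}$ if the denominator vanishes, is doubly efficient at $P$:*
$$\frac{|\hat\theta_{\rm NP}-\hat\theta_{\rm SP}|^2\,\hat\theta_{\rm OR}+|\hat\theta_{\rm NP}-\hat\theta_{\rm OR}|^2\,\hat\theta_{\rm SP}}{|\hat\theta_{\rm NP}-\hat\theta_{\rm SP}|^2+|\hat\theta_{\rm NP}-\hat\theta_{\rm OR}|^2}.\tag{4}$$

## 3 Estimation of subgroup means

The thresholds already appear with two ordinary logistic regressions. Let $U=(G,Z_1,Z_2)$ have independent components, with $G$ uniform on $\{1,\dots,k\}$ and $Z_1,Z_2$ uniform on $\{-1,1\}$. Let $X$ be binary and $\Phi_j=1\{G=j\}(X-\theta_j)$. Within each subgroup, regress $T$ on $(1,Z_1)$ and $X$ on $(1,Z_2)$.

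Suppose that $\pi(U)=1/2+Z_1/4$ and $E(X\mid U)=1/2+aZ_2$, with $0<a<1/2$. Direct calculation gives
$$A=\tfrac34ka^2I_k,\qquad B=\tfrac83k(\tfrac14-a^2)I_k,\qquad V_0=k(\tfrac12-\tfrac34a^2)I_k.$$
Every positive ratio of gains occurs for some $a$.

At $a^2=8/41$ we have $A=B$. The risk of a locally nonparametric efficient estimator is then $53/41$ times either bound, an excess of 29%. A doubly robust estimator can remove this excess under neither model if $k\le2$, under either one but not both if $k=3$, and under both if $k\ge4$. For $k\ge6$, estimator (4) removes it under both.

## 4 Conclusion

For a vector parameter under total squared error, double robustness need not cost any efficiency. Whether it does is governed by the two gain matrices, with sharp thresholds at rank three and dimension four.

The new estimators are not regular on $\mathcal M_\cap$, so our results do not justify Wald intervals centered at them. We have not treated confidence sets, OR models that specify only the mean of a nonbinary variable, or the exact values of $\rho_r$.

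---

# Supplementary Material

## I Review of normal mean estimation

We use Le Cam's third lemma (van der Vaart 1998, Theorem 6.6) and the following facts.

- (F1) If $\xi\sim N(\mu,A)$ and $g$ is Lipschitz, then $E\{(\xi-\mu)^{\rm T}g(\xi)\}=E\operatorname{tr}\{A\nabla g(\xi)\}$ (Stein 1981).
- (F2) Let $x\sim N(\mu,I_r)$, $r\ge3$ and $0\le c\le2r-4$. The estimator $J_c(x)=(1-c/|x|^2)_+x$ has risk at most $r-c(2r-4-c)E|x|^{-2}$ (Lehmann & Casella 1998, Chapter 5). By Jensen's inequality, $E|x|^{-2}\ge1/(r+|\mu|^2)$.
- (F3) For $r\le2$, $x\sim N(\mu,I_r)$ is admissible under squared error (Stein 1956). By strict convexity, a possibly randomized estimator with risk at most $r$ for all $\mu$ equals $x$ almost surely.

## II Technical details

### II.1 Preparation

Stack the five estimating functions as $\Psi(\cdot;\eta)$, with population root $\eta(P)$ and Jacobian $\dot\Psi_P$. Let $P_n\to P$ in $\mathcal P$. By (C1), the sample and population equations and their first derivatives converge uniformly in $\eta$. Condition (C2) and a Taylor expansion then give $\eta(P_n)\to\eta(P)$ and
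$$\hat\eta-\eta(P_n)=-\dot\Psi_{P_n}^{-1}\tilde E\Psi\{\cdot;\eta(P_n)\}+O_p(n^{-1}).\tag{S1}$$
The influence functions in (S1) are bounded and converge uniformly to those at $P$. The implicit function theorem also shows that (C2) persists under small changes in total variation.

Now let $P\in\mathcal M_\cap$, with each $P_n$ in one of the models. Let $\mu_n$ and $\nu_n$ be the population versions of $\xi_n$ and $\zeta_n$, and let $\omega_n$ be $\sqrt n$ times the difference between $\hat\theta_\circ$ and its population version. The population version of $\hat\theta_{\rm NP}$ is $\theta(P_n)$. Moreover, $\mu_n=0$ under the PS model and $\nu_n=0$ under the OR model. Thus
$$\begin{gathered}
W_n=(\omega_n,\ \xi_n-\mu_n,\ \zeta_n-\nu_n)\Rightarrow N(0,\Sigma),\qquad \Sigma=\operatorname{diag}(V_0,A,B),\\
\sqrt n\{\hat\theta_\delta-\theta(P_n)\}=\omega_n+\delta(\xi_n,\zeta_n)-\mu_n-\nu_n,
\end{gathered}\tag{S2}$$
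and $(\hat A,\hat B)\to(A,B)$ in probability.

**Lemma S1.** *Let $\delta(x,y;A,B)$ be jointly continuous for matrices near those at $P$. Suppose that $\delta-x\to0$ as $|x|\to\infty$, locally uniformly in the other arguments. If the first inequality in (3) holds for all $\mu\in\mathbb R^k$, then $\hat\theta_\delta$, computed with $(\hat A,\hat B)$, is OR-efficient at $P$.*

*Proof.* It suffices to consider subsequences on which $\mu_n\to\mu$ or $|\mu_n|\to\infty$. By (S2), the normalized error converges in law to $\omega+\delta(\xi,\zeta)-\mu$ in the first case, with $\omega\sim N(0,V_0)$ independent of $(\xi,\zeta)$. In the second case it converges to $N(0,V_0+A)$. Both limits have second moment at most $\operatorname{tr}V_{\rm OR}$. ∎

**Lemma S2.** *Let $\hat\theta$ be doubly robust at $P\in\mathcal M_\cap$. In the normal experiment of Section 2.4, there is a randomized rule $S$ such that $S-\mu-\nu$ is tight uniformly in $(\mu,\nu)$. It satisfies the first inequality in (3) if $\hat\theta$ is OR-efficient at $P$, and the second if $\hat\theta$ is PS-efficient at $P$.*

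*Proof.* Take $h=(h_0,h_A,h_B)$ with $h_A=0$ or $h_B=0$. Decompose the bounded score as
$$h_0^{\rm T}\varphi_0+h_A^{\rm T}\varphi_A+h_B^{\rm T}\varphi_B=s_1(U)+(T-\pi)s_2(U)+(1-T)s_3(X,U),$$
where $Es_1=0$ and $E(s_3\mid U)=0$.

Define $P_{h,n}$ as follows. Multiply the law of $U$ by $1+s_1/\sqrt n$, and add $s_2/\sqrt n$ to $\operatorname{logit}\pi$. If $h_B=0$, then $s_3=c^{\rm T}\partial_\alpha\log p$ for some $c$, and we replace $\alpha$ by $\alpha+c/\sqrt n$. Otherwise we multiply $p$ by $1+s_3/\sqrt n$. For large $n$, $P_{h,n}$ lies in $\mathcal M_{\rm OR}$ if $h_B=0$. It lies in $\mathcal M_{\rm PS}$ if $h_A=0$, because $s_2$ is then in the span of $f$.

These paths are locally asymptotically normal, with central sequence $\sqrt n\tilde E(\varphi_0,\varphi_A,\varphi_B)$. Writing $\Sigma h=(t,\mu,\nu)$, differentiation of the population equations gives $\sqrt n\{\theta(P_{h,n})-\theta(P)\}\to t+\mu+\nu$.

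Choose a subsequence on which $\sqrt n\{\hat\theta-\theta(P)\}$ and the central sequence converge jointly under $P$. By the third lemma, the former converges under every $P_{h,n}$ to one randomized statistic $S_0$ of $(\omega,\xi,\zeta)\sim N\{(t,\mu,\nu),\Sigma\}$. Any efficiency bound satisfied by $\hat\theta$ passes to $S_0$ by monotone convergence.

The errors $S_0-t-\mu-\nu$ are uniformly tight. Otherwise there are $\epsilon>0$ and $h_l$ such that the error exceeds $l$ in norm with probability greater than $\epsilon$. For sufficiently large $n_l$ in the subsequence, the same holds for the normalized error of $\hat\theta$ under $P_{h_l,n_l}$, and $P_{h_l,n_l}\to P$. This contradicts double robustness.

It remains to remove $t$. Give it the prior $N(0,NV_0)$, and put $\hat t=N\omega/(N+1)$ and $S_N=S_0-\hat t$. Then $S_N$ is a randomized statistic of $(\xi,\zeta)$. It is independent of $\hat t-t$, which has law $N\{0,NV_0/(N+1)\}$. Hence $S_N-\mu-\nu$ is tight uniformly in $N,\mu,\nu$, and the relevant inequalities in (3) hold up to $\operatorname{tr}V_0/(N+1)$.

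Take a subsequential weak limit of $(S_N,\xi,\zeta)$ at $\mu=\nu=0$. The third lemma gives convergence at every $(\mu,\nu)$ to one randomized rule $S$. Tightness and the risk bounds pass to $S$ by the portmanteau theorem. ∎

### II.2 Proof of Proposition 1

First we obtain an efficient estimator for each model separately. At every point of $\mathcal M_{\rm OR}$, the influence function of $\hat\theta_{\rm OR}$ is a function of $(T,U)$ plus a linear function of $S_\alpha$. It lies in the tangent space, so $\hat\theta_{\rm OR}$ is OR-efficient by (S1).

For the PS model we use the regression approach of Shu & Tan (2018), with a growing set of control variates. Let $e_j(U)$ enumerate the indicators of rectangles with rational corners, and put $D_j=\tilde E\{(T-\hat\pi)e_j\}$. Under the PS model, $D_j$ has influence function
$$d_j=(T-\pi)e_j-\operatorname{Proj}\{(T-\pi)e_j\mid S_\gamma\}.$$
These functions are uniformly bounded. Their span is dense in the orthogonal complement of the tangent space, which consists of the functions $(T-\pi)h(U)$ orthogonal to $S_\gamma$. If $\phi$ is the influence function of $\hat\theta_{\rm NP}$, it follows that $\operatorname{tr}V_{\rm SP}=\inf_bE|\phi-bd|^2$, the infimum being over finitely supported coefficient matrices $b$.

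Let $J=\lceil\log n\rceil$. Regress the plug-in estimate of $\phi$ on those of $d_1,\dots,d_J$, with ridge penalty $|b|^2/J$, and set $\hat\theta_{\rm PS}=\hat\theta_{\rm NP}-\hat bD$. Along $P_n\to P$ in $\mathcal M_{\rm PS}$, the coefficient $\hat b$ differs from its population version $b_n$ by $O_p(J^Cn^{-1/2})$ for a constant $C$, and $|b_n|=O(\sqrt J)$. Hence
$$\sqrt n\{\hat\theta_{\rm PS}-\theta(P_n)\}=\sqrt n\tilde E(\phi-b_nd)+o_p(1),$$
with $\phi$ and $d$ evaluated at $P_n$. For each fixed $b$ and large $n$, the leading term has second moment at most $E_{P_n}|\phi-bd|^2+|b|^2/J$. Thus $\hat\theta_{\rm PS}$ is PS-efficient throughout $\mathcal M_{\rm PS}$.

Next let $e_j'(X,U)$ enumerate the corresponding indicators for $(X,U)$, and define
$$\Delta_{\rm PS}=\sum_j2^{-j}|D_j|,\qquad
\Delta_{\rm OR}=\sum_j2^{-j}\Big|\tilde E\Big[(1-T)\Big\{e_j'-\int e_j'(x,U)p(x\mid U;\hat\alpha)\,dx\Big\}\Big]\Big|.$$
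By Chebyshev's inequality and (S1), each statistic is within $O_p(n^{-1/2})$ of its population version. That version is continuous in $P$ and vanishes exactly on the corresponding model. In particular, both models are closed in $\mathcal P$. For each statistic put $w=\min\{1,(n^{1/4}\Delta-1)_+\}$, and modify $\hat\theta$ to
$$w_{\rm PS}\hat\theta_{\rm OR}+(1-w_{\rm PS})\{w_{\rm OR}\hat\theta_{\rm PS}+(1-w_{\rm OR})\hat\theta\}.$$

Along $P_n\to P$ in $\mathcal M_{\rm OR}$, we have $w_{\rm OR}=0$ with probability tending to one. If $P\notin\mathcal M_{\rm PS}$, then also $w_{\rm PS}=1$ with probability tending to one.

If $P\in\mathcal M_\cap$, then $w_{\rm PS}$ equals a deterministic sequence plus $o_p(1)$. The modification is therefore asymptotically a nonrandom convex combination of $\hat\theta_{\rm OR}$ and $\hat\theta$. This preserves tightness. It also preserves efficiency, by convexity applied to joint subsequential limits. Sequences in $\mathcal M_{\rm PS}$ are treated in the same way. ∎

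### II.3 Proof of Proposition 2

*Sufficiency.* Put $g(x)=-Hx/v(x)$. The matrices $A$ and $H$ commute, $\|AH\|=1$, and $\operatorname{tr}(AH)\ge3$. Therefore
$$\operatorname{tr}(A\nabla g)\le-3/v+2|Hx|^2/v^2\le-1/v,\qquad |g|^2\le1/v.$$
By (F1), $E|\xi+g(\xi)-\mu|^2\le\operatorname{tr}A-Ev(\xi)^{-1}$ for all $\mu\in\mathbb R^k$.

The last term of (2) is odd in $y$, so it contributes no cross term when $\nu=0$. Its norm is at most $|y|^2/(4\tau)$, and $E|\zeta|^4\le3(\operatorname{tr}B)^2$. Its second moment is thus at most $\frac34Ev(\xi)^{-1}$. Lemma S1 now gives OR-efficiency.

Under the PS model, $\xi_n=O_p(1)$ and $|\delta-y|\le|x|+|g(x)|+\tau(x)$. Root-$n$ consistency follows from (S2).

*Necessity.* Suppose that $r=\operatorname{rank}A\le2$, and take $S$ from Lemma S2. Standardize the coordinates on the range of $A$, so that the data are $x\sim N(\mu,I_r)$. Up to a constant factor, the loss in these coordinates has weights $a_i\in(0,1]$.

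By convexity, the estimator with coordinates $a_iS_i+(1-a_i)x_i$ has unweighted risk at most $r$. By (F3) it equals $x$. This exhausts the risk bound, so the component of $S$ outside the range of $A$ vanishes. Hence $S=\xi$ almost surely when $\nu=0$, and by absolute continuity for every $\nu$. But $\xi-\nu$ is not uniformly tight as $\nu$ varies over the range of $B\ne0$, a contradiction.

Both arguments are symmetric in the two models. ∎

### II.4 Proof of Proposition 3

For (i), take $\delta=E(S\mid\xi,\zeta)$ in Lemma S2.

For (ii), if no attainable nonsingular pair exists, apply Proposition 1 to $\hat\theta_{\rm NP}$. Otherwise choose a countable dense set $(A_l,B_l)$ of such pairs, with rules $\delta_l$ satisfying (3).

Estimate $(A,B)$ from the first $\lfloor\sqrt n\rfloor$ observations. Let $\hat l$ be the first index whose distance from this estimate is within $1/n$ of the infimum. At a point covered by (ii), $(A_{\hat l},B_{\hat l})\to(A,B)$ in probability along every sequence under consideration.

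Compute everything else from the remaining observations, whose number we again call $n$. With $\epsilon_n=n^{-1/8}$ and an independent standard normal vector $N=(N_0,N_1,N_2)$, use
$$\hat\theta_\circ+n^{-1/2}\{\epsilon_nN_0+\delta_{\hat l}(\xi_n+\epsilon_nN_1,\ \zeta_n+\epsilon_nN_2)\}.$$

The matrix $\Sigma$ is nonsingular. Indeed, $c^{\rm T}V_0c=0$ implies $c^{\rm T}L\psi=0$ almost surely, and hence $c^{\rm T}Ac=0$.

We claim that $W_n+\epsilon_nN\to N(0,\Sigma)$ in total variation. For measurable $|u|\le1$, the function $w\mapsto Eu(w+\epsilon_nN)$ has $j$th derivatives bounded by $C\epsilon_n^{-j}$, for $j\le3$. By (S1), $W_n$ is a normalized sum of bounded independent vectors plus $O_p(n^{-1/2})$. The remainder changes the expectation by $o(1)$, uniformly in $u$. Lindeberg's replacement of the summands by normal vectors changes it by $O(\epsilon_n^{-3}n^{-1/2})=o(1)$. The resulting normal covariance converges to $\Sigma$, which proves the claim.

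Given $\hat l$, the truncated loss is a bounded function of $W_n+\epsilon_nN$. Up to $o_p(1)$, its expectation may therefore be computed under $N\{0,\operatorname{diag}(V_0,A_{\hat l},B_{\hat l})\}$, whatever the values of $\mu_n$ and $\nu_n$. By (3), it is at most $\operatorname{tr}(V_0+A_{\hat l})$ if $\nu_n=0$, and at most $\operatorname{tr}(V_0+B_{\hat l})$ if $\mu_n=0$. This proves double efficiency. Finally apply Proposition 1. ∎

### II.5 Proof of Proposition 4

**Step 1: a convex cone.** By convexity, a rule satisfying (3) may be taken to be odd in $(\xi,\zeta)$. It then splits as $\hat\mu+\hat\nu$, where $\hat\mu$ is odd in $\xi$ and even in $\zeta$, and $\hat\nu$ has the opposite parities. When $\mu=0$ or $\nu=0$, these parities give $E(\hat\mu-\mu)^{\rm T}(\hat\nu-\nu)=0$. Conversely, under the loss $|\hat\mu-\mu|^2+|\hat\nu-\nu|^2$, any pair of estimators can be symmetrized to have these parities without increasing either maximum risk.

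We may therefore use the latter loss and standardize the two vectors separately. Let $a$ and $b$ be the eigenvalue vectors of $A$ and $B$. We observe independent $x\sim N(\mu,I)$ and $y\sim N(\nu,I)$, with loss
$$\sum_ia_i(\hat\mu_i-\mu_i)^2+\sum_ib_i(\hat\nu_i-\nu_i)^2.$$
The *excess* is the risk minus $\sum a_i$ on the subspace $\nu=0$, and the risk minus $\sum b_i$ on the subspace $\mu=0$. Attainability means that both excesses can be made nonpositive. Coordinates of weight zero can be added, or removed by setting their means to zero and integrating them out.

Given rules for $(a,b)$ and $(a',b')$, use $(a_i\hat\mu_i+a_i'\hat\mu_i')/(a_i+a_i')$ for the summed weights, and similarly for $\hat\nu_i$. This device goes back to Bhattacharya (1966). By Jensen's inequality, the new excess is at most the sum of the two excesses. Thus the attainable pairs $(a,b)$ form a convex cone. The cone is invariant under separate permutations of $a$ and $b$, and under their interchange.

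**Step 2: proof of (i).** By averaging over these symmetries, it suffices to exclude $(I_3,I_3)$. Put $z=|x|^2/2$, $w=|y|^2/2$, $g=\Gamma(3/2)$ and $\lambda=3/11$. For small $\epsilon>0$, consider the finite measure
$$\Pi=\lambda^{-1}\int_\epsilon^{\epsilon+\lambda}s^{-3/2}N\{0,(s^{-1}-1)I_3\}\,ds,$$
a scale mixture of the type used by Strawderman (1971). Write $|\Pi|$ for its mass. The marginal density of $x$ is $(2\pi)^{-3/2}m(z)$ and the posterior mean is $h(z)x$, where
$$m(z)=\lambda^{-1}\int_\epsilon^{\epsilon+\lambda}e^{-sz}\,ds,\qquad h=1+m'/m.$$
By (F1), as in Brown (1971), the integrated risk of $h(z)x$ is
$$3|\Pi|-2\mathcal I/g,\qquad \mathcal I=\int_0^\infty z^{3/2}\,m'(z)^2/m(z)\,dz.$$

Now place $\Pi$ on each of the two subspaces. The resulting densities of $(x,y)$ are $(2\pi)^{-3}$ times $m_1=m(z)e^{-w}$ and $m_2=m(w)e^{-z}$. The pointwise minimum over $\hat\mu$ of $m_1|\hat\mu-hx|^2+m_2|\hat\mu|^2$ is $|hx|^2m_1m_2/(m_1+m_2)$. The integrated risk of any $\hat\mu$ is therefore at least $3|\Pi|-2\mathcal I/g+2K/g^2$, where
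$$K=\int_0^\infty\!\!\int_0^\infty\frac{(zw)^{1/2}\,z\,h(z)^2}{m_1^{-1}+m_2^{-1}}\,dz\,dw.$$
The same bound holds for $\hat\nu$. Attainability bounds their sum by $6|\Pi|$, so it requires
$$K\le g\,\mathcal I.\tag{S3}$$

We first bound $\mathcal I$. At $\epsilon=0$,
$$\begin{aligned}
\lambda^{1/2}\mathcal I&=\int_0^\infty u^{1/2}(1-e^{-u})\Big(\frac1u-\frac1{e^u-1}\Big)^2du\\
&=\int_0^\infty\Big\{\frac{1-e^{-u}}{u^{3/2}}-\frac{2e^{-u}}{u^{1/2}}+\frac{u^{1/2}e^{-u}}{e^u-1}\Big\}du=g\sum_{j\ge2}j^{-3/2},
\end{aligned}$$
because the first two terms integrate to $2\sqrt\pi$ and $-2\sqrt\pi$. The last sum is below $1.613$. Taking $\epsilon>0$ multiplies $m$ by $e^{-\epsilon z}$. By Minkowski's inequality, this increases $\mathcal I^{1/2}$ by at most $\epsilon(\lambda^{-1}\int z^{1/2}e^{-\epsilon z}dz)^{1/2}=O(\epsilon^{1/4})$. Hence
$$\limsup_{\epsilon\to0}g\,\mathcal I\le\tfrac\pi4\sqrt{11/3}\times1.613<2.43.\tag{S4}$$

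We next bound $K$. Put $\beta=\epsilon+\lambda/2$ and $\kappa=(1-\beta)/(1+\beta)\le0.76$. Jensen's inequality gives $m(z)\ge e^{-\beta z}$. Also $h\ge1-\beta$, since $-m'/m$ is the mean of a decreasing density on an interval with midpoint $\beta$. Substitute these bounds, symmetrize in $(z,w)$, and rescale both variables by $1+\beta$. This gives
$$K\ge\frac{(1-\beta)^2}{(1+\beta)^4}\iint_{0<w<z}\frac{(zw)^{1/2}(z+w)\,e^{-(z+w)/2}}{2\cosh\{\kappa(z-w)/2\}}\,dw\,dz.$$

We use the inequality $(1+u)\cosh(0.76u)\le e^u$ for $u\ge0$. To verify it, expand the right side minus the left side. The coefficient of $u^j/j!$ is $1-0.76^j$ for even $j$ and $1-j\,0.76^{j-1}$ for odd $j$. It is zero for $j\le1$ and positive for $j\ge10$. Rounding the coefficients down bounds the difference below by
$$\begin{aligned}
&u^2(0.211-0.123u+0.018u^2)+u^4(0.0097-0.0056u+0.00082u^2)\\
&\quad+10^{-5}u^6(30-7u+u^2)+10^{-8}u^8(1000-u+20u^2).
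\end{aligned}$$
All four quadratics have negative discriminant, which proves the inequality.

Apply it with $u=(z-w)/2$ and substitute $w=tz$. The double integral is at least
$$3\int_0^1t^{1/2}(1+t)\,dt+6\int_0^1t^{1/2}(1-t^2)\,dt=\frac{192}{35}.$$
Since $\beta\to3/22$,
$$\liminf_{\epsilon\to0}K\ge\frac{192}{35}\cdot\frac{19^2\,22^2}{25^4}>2.45.$$
Together with (S4), this contradicts (S3).

**Step 3: a rule in dimension four.** Keep the notation $z,w$, take unit weights, and define
$$M(z)=z-2+4e^{-z/2},\qquad \hat\mu=\frac{M(z)}z\,x\,1\{z>w\},\qquad \hat\nu=\frac{M(w)}w\,y\,1\{w>z\}.\tag{S5}$$
By symmetry it suffices to take $\nu=0$. Then $w$ has density $we^{-w}$ and distribution function $F(w)=1-(1+w)e^{-w}$. Applying (F1) to $E(\hat\mu\mid x)=F(z)M(z)x/z$ shows that the excess is $2ED(z)$, where
$$D(z)=z-4+F\Big(\frac{M^2+2M}{z}-2M\Big)+2(FM)'+\int_z^\infty M(w)^2e^{-w}\,dw.$$
Expanding gives
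$$\begin{aligned}
D(z)={}&-\Big(4+\frac8z\Big)e^{-z/2}+\Big(4z^2-9z-2+\frac{16}z\Big)e^{-z}\\
&+\Big(\frac{52z}3+\frac{44}9+\frac8z\Big)e^{-3z/2}-\Big(8+\frac{16}z\Big)e^{-2z}.
\end{aligned}$$

The law of $z$ is a Poisson mixture of unit-scale gamma laws with integer shapes $j\ge2$. Under shape $j$, $ED(z)=2^{-j}(R_j-L_j)$, where
$$\begin{aligned}
L_j&=\Big(\frac43\Big)^j\Big(4+\frac{12}{j-1}\Big)+\Big(\frac23\Big)^j\Big(8+\frac{48}{j-1}\Big),\\
R_j&=j^2-\frac{7j}2-2+\frac{32}{j-1}+\Big(\frac45\Big)^j\Big(\frac{104j}{15}+\frac{44}9+\frac{20}{j-1}\Big).
\end{aligned}$$
These rational numbers satisfy the following bounds.

| $j$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 |
|---|---|---|---|---|---|---|---|---|---|
| $L_j\ge$ | 53.3 | 33.1 | 30.0 | 32.1 | 37.5 | 45.8 | 57.6 | 73.6 | 94.9 |
| $R_j\le$ | 51.9 | 30.8 | 26.8 | 28.2 | 32.7 | 39.8 | 49.2 | 60.9 | 74.8 |

For $j\ge11$, we have $R_j\le j^2-7j/2+9\le4(4/3)^j<L_j$. The first inequality holds at $j=11$, and the terms it discards decrease in $j$. The second holds at $j=11$, and the quadratic then grows by a factor below $4/3$ at each step. Thus (S5) has strictly negative excess for every $\mu$, and this excess is continuous in $\mu$.

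**Step 4: proof of (ii) and (iii).** In dimension $r$, consider the selection rule
$$\hat\mu=J_c(x)1\{|x|>|y|\},\qquad\hat\nu=J_c(y)1\{|y|>|x|\}.\tag{S6}$$
It agrees with $(J_c(x),0)$ outside the event $\mathcal E=\{|y|^2\ge\max(|x|^2,c)\}$. When $\nu=0$,
$$P(\mathcal E)\le Ee^{(|y|^2-|x|^2)/4}=(4/3)^{r/2}e^{-|\mu|^2/6}\le e^{(r-|\mu|^2)/6}.\tag{S7}$$
Put $q(\mu)=E\{(|\mu|^2+|y|^2)1_{\mathcal E}\}$. For weights $a_i=1$ and $b_i=\rho\ge1$, fact (F2) bounds the excess on $\nu=0$ by
$$-\frac{c(2r-4-c)}{r+|\mu|^2}+\rho\,q(\mu).\tag{S8}$$
The excess on $\mu=0$, divided by $\rho$, satisfies the same bound with $\nu$ in place of $\mu$.

Let $r=4$. By (S7) and the Cauchy–Schwarz inequality, $q(\mu)\le Ce^{-|\mu|^2/12}$. For unit weights, average (S5) with (S6) at $c=2$, giving the latter a small positive weight. Step 3 controls the excess on compact sets, and (S8) controls it outside them. The averaged rule has excess at most $-c'/(1+|\mu|^2)$ for some $c'>0$, and symmetrically on the other subspace.

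For any weights $a,b\in[0,1]^4$, rule (S6) with $c=0$ has excess at most $Ce^{-|\mu|^2/12}$, and again symmetrically. By Step 1, the weights $(1+\epsilon a_i)$ and $(1+\epsilon b_i)$ are attainable for a small $\epsilon>0$ not depending on $a,b$. Rescaling proves (ii), and in particular $\rho_4>1$.

By Step 1, $(I_r,\rho I_r)$ is attainable whenever $\rho_r^{-1}<\rho<\rho_r$. If $\operatorname{tr}A\ge r\|A\|$, the vector $ra/\operatorname{tr}A$ lies in $[0,1]^k$ and sums to $r$. It is therefore a convex combination of indicators of $r$-element sets. The same holds for $b$, so the cone property gives the sufficient condition in (iii). Applying this condition to $(I_{r+1},\rho I_{r+1})$ gives $\rho_{r+1}\ge\rho_r$. The converse in (iii) follows by averaging over permutations.

**Step 5: proof of (iv).** Let $\Lambda(u)=(u-1-\log u)/2$, so that $\Lambda(2)=\frac12\log(e/2)$.

For the lower bound, use (S6) with $c=(2-\epsilon)r$, where $0<\epsilon<1/2$. Chernoff's bound gives $P(\mathcal E)\le e^{-r\Lambda(2-\epsilon)}$. Hölder's inequality gives $q(\mu)\le C_\epsilon(r+|\mu|^2)P(\mathcal E)^{1-\epsilon}$. Bound the factor $P(\mathcal E)^\epsilon$ by (S7), and the factor $P(\mathcal E)^{1-2\epsilon}$ by Chernoff's bound. Then
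$$\sup_\mu\,(r+|\mu|^2)q(\mu)\le C_\epsilon'r^2\exp[-r\{(1-2\epsilon)\Lambda(2-\epsilon)-\epsilon/6\}].$$
Also $c(2r-4-c)\ge\epsilon r^2$ for large $r$. By (S8),
$$\liminf_r r^{-1}\log\rho_r\ge(1-2\epsilon)\Lambda(2-\epsilon)-\epsilon/6.$$
Letting $\epsilon\to0$ gives the lower bound $\Lambda(2)$.

For the upper bound, suppose that $\limsup r^{-1}\log\rho_r>\Lambda(2)$. Choose $u>2$ and $\epsilon>0$ such that $\sqrt{u-1}-\epsilon>1$ and, along a subsequence, $(I_r,\rho I_r)$ is attainable with $\rho\ge e^{r\{\Lambda(u)+\epsilon\}}$. The corresponding rules satisfy
$$E_{0,0}|\hat\nu|^2\le r/\rho,\qquad \sup_\nu E_{0,\nu}|\hat\nu-\nu|^2\le r.\tag{S9}$$

Let $Q$ be the law with $\mu=0$ and $\nu\sim N\{0,(u-1)I_r\}$. The log likelihood ratio of the data, relative to $\mu=\nu=0$, is $r\Lambda(u)+o_Q(r)$. By (S9), the event $|\hat\nu|^2>\epsilon^2r$ has probability at most $1/(\rho\epsilon^2)$ at $\mu=\nu=0$. Its $Q$-probability therefore tends to zero.

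Since $|\nu|^2/r\to u-1$ under $Q$,
$$\liminf_r r^{-1}E_Q|\hat\nu-\nu|^2\ge(\sqrt{u-1}-\epsilon)^2>1.$$
This contradicts (S9). ∎

### II.6 Proof of Proposition 5

Estimator (4) corresponds to $\delta=x+b(y-x)$, where $b=|y|^2/s$ and $s=|x|^2+|y|^2$. The maps $bx$ and $by$, set to zero at the origin, are Lipschitz.

Let $\nu=0$ and $\mu\in\mathbb R^k$. Terms that are odd in $\zeta$ have mean zero, and $b^2s=b|y|^2$. Hence (F1) gives
$$E|\delta-\mu|^2-\operatorname{tr}A=E\{b|\zeta|^2-2b\operatorname{tr}A+4b\,\xi^{\rm T}A\xi/s\}.$$
A second application of (F1), now in $\zeta$, gives
$$E(b|\zeta|^2)=E\{b\operatorname{tr}B+2(1-b)\zeta^{\rm T}B\zeta/s\}\le(\operatorname{tr}B+2\|B\|)\,Eb.$$
The excess is therefore at most $(\operatorname{tr}B+2\|B\|-2\operatorname{tr}A+4\|A\|)\,Eb\le0$.

Finally, $\delta-x\to0$ as $|x|\to\infty$ with $y$ bounded. Lemma S1 gives OR-efficiency, and PS-efficiency follows by symmetry. ∎
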